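# LAYERED CLIPPING FOR ONE-POINT ZEROTH-ORDER OPTIMISATION UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient-free methods with one-point feedback see a single value of each random loss. If these values have only a finite moment of order $\alpha\in(1,2]$, the known complexity bounds contain a power of the dimension $d$ that grows without limit as $\alpha\to1$. We remove this growth for convex losses whose Lipschitz constants also have a finite $\alpha$-moment. Put $q=\alpha/(\alpha-1)$. Up to logarithms, we reduce the $d^q\varepsilon^{-2q}$ oracle calls of Bashirov, Gasnikov and Lobanov to $d^2\varepsilon^{-q-\alpha}$. At the same time we reduce their $d^{1/4}\varepsilon^{-1}$ parallel rounds to $\min\{\varepsilon^{-2},\,d^{1/3}\varepsilon^{-2/3}+d^{1/4}\varepsilon^{-3/4}\}$. A sequential method needs $d^{2+\alpha/2}\varepsilon^{-q}$ calls. The main tool splits an observed value into layers by magnitude and gives each layer its own smoothing radius. A lower bound shows that the oracle complexity is optimal in two regimes of large noise.

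## 1 INTRODUCTION

We study the non-smooth convex problem

$$\min_{x\in Q}\ \{f(x)\triangleq\mathbb E_{\xi\sim\mathcal D}[f(x,\xi)]\},\qquad Q\subset\mathbb R^d. \tag{1}$$

An oracle call at $x$ returns $f(x,\xi)$ with a fresh $\xi$. A *round* is a batch of calls whose points are all chosen before any of the answers is seen.

Let $M_2$ and $G$ bound the $L^\alpha$-norms of the Lipschitz constant and of the value of a sample. Let $R$ bound the initial distance to a solution, and let $\varepsilon$ be the target accuracy. Throughout,

$$q=\frac{\alpha}{\alpha-1},\qquad \kappa=\frac{M_2R}{\varepsilon},\qquad \Gamma=\frac{G}{M_2R}.$$

### 1.1 Motivation

For $\alpha=2$, the smoothing method of Flaxman, Kalai and McMahan [8] needs $\mathcal O(d^2\Gamma^2\kappa^4)$ calls. Bashirov, Gasnikov and Lobanov [2, Theorem 3.1] treat heavy tails by clipping the gradient approximation, following the two-point analysis in [12]. They obtain

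$$\tilde{\mathcal O}(d^{1/4}\kappa)\ \text{rounds},\qquad \tilde{\mathcal O}\big((d\,\Gamma\kappa^2)^q\big)\ \text{oracle calls}. \tag{2}$$

Newton-type methods [13, 9, 1] are faster at high accuracy, but assume light tails. The closest heavy-tailed result is due to Obozov, Dvinskikh and Gasnikov [14, Theorem 4]. For $\varepsilon\lesssim d^{-1/4}G$ they place the complexity, up to logarithms, between $d^{\max\{2,3-q/4\}}(G/\varepsilon)^q$ and $d^{\min\{q+1,(9q+4)/8\}}(G/\varepsilon)^q$. Their model is more general, since it requires no regularity of the samples.

In both upper bounds the power of $d$ grows linearly with $q$. We show that the assumptions of [2] already prevent this growth.

### 1.2 Contribution

We improve both quantities in (2). Table 1 summarises the results. For example, at $\alpha=3/2$ and $\Gamma=1$ the earlier bounds are $d^3\kappa^6$ and $d^{3.875}\kappa^3$. Ours are $d^2\kappa^{4.5}$ and $d^{2.75}\kappa^3$.

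| Result | Rounds | Oracle calls |
|---|---|---|
| [2, Theorem 3.1] | $d^{1/4}\kappa$ | $d^q\kappa^{2q}$ |
| [14, Theorem 4] | – | $d^{\min\{q+1,(9q+4)/8\}}\kappa^q$ |
| Algorithm 1 | $\kappa^2$ | $d^2\kappa^{q+\alpha}$ |
| Algorithm 2 | $d^{1/3}\kappa^{2/3}+d^{1/4}\kappa^{3/4}$ | $d^2\kappa^{q+\alpha}$ |
| Algorithm 3 | sequential | $d^{2+\alpha/2}\kappa^q$ |
| Lower bound | any | $d^2\kappa^q\min\{\kappa,d^{1/4}\}^{(4-q)_+}$ |

Table 1: Complexity bounds for $\Gamma=1$, with logarithms omitted.

Several ingredients are borrowed. Truncating scalar observations is standard [3, 7], and we divide samples between layers as in multilevel Monte Carlo [10]. Algorithm 2 uses the Gaussian reweighting of [5] and the interpolated averaging of [6]. The round count $d^{1/3}\kappa^{2/3}$ was obtained for gradient oracles in [4, 5]. Algorithm 3 is a variant of the online Newton method [13, 9, 1]. The hard functions in the lower bound are those of Rajaraman and Han [15], in the form used in [14].

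The new element is a smoothing radius that depends on the magnitude of the observation. It produces a non-convex surrogate, so we also give analyses that need only approximate subgradients.

### 1.3 Paper organisation

Section 2 states the assumptions and introduces layered clipping. Section 3 presents the upper and lower bounds. Pseudocode and proofs are in Appendices A–C.

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $B_r(x)$ for a Euclidean ball. The vectors $U,V$ are uniform in the unit ball, and $e$ is uniform on the unit sphere. They are independent of each other and of $\xi$. Constants $C$, and those in $\mathcal O(\cdot)$, depend only on $\alpha$.

### 2.1 Assumptions on objective function

Let $Q=B_{4R}(x^0)$. We assume that $f$ attains its minimum $f^*$ over $Q$ at some $x^*\in B_R(x^0)$, and that $0<\varepsilon\le\min\{G,M_2R\}$.

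**Assumption 2.1 (Convexity).** Every $f(\cdot,\xi)$ is convex on $Q$.

**Assumption 2.2 (Lipschitz continuity).** Every $f(\cdot,\xi)$ is $M_2(\xi)$-Lipschitz on $Q$, and $\mathbb E M_2(\xi)^\alpha\le M_2^\alpha$.

**Assumption 2.3 (Bounded $\alpha$-moment).** $\mathbb E|f(x,\xi)|^\alpha\le G^\alpha$ for all $x\in Q$.

In [2] these conditions are imposed on $B_{3R}(x^*)$. Only Algorithm 2 uses our slightly larger ball. The proofs for Algorithms 1 and 3 also work with $Q=B_{2R}(x^0)\subset B_{3R}(x^*)$.

Outside the statements of Section 3 we rescale so that $x^0=0$ and $M_2=R=1$. Then $G=\Gamma$ and $\varepsilon=1/\kappa$. For $x\notin Q$ we set $f(x,\xi)=f(\Pi_Qx,\xi)$, where $\Pi_Q$ is the projection onto $Q$. This extension costs one call and satisfies Assumptions 2.2 and 2.3 on $\mathbb R^d$.

### 2.2 Layered clipping and smoothing

Large values produce most of the variance, but they are rare and contribute little to the slope of $f$. They can therefore be smoothed over a larger ball, which reduces the variance.

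Fix a working accuracy $\delta=c_0\varepsilon$, where $c_0\le1/8$ is small enough in terms of $\alpha$. Fix also a parameter $\omega\ge\max\{1,1/G\}$.

**Definition 2.4 (Layers).** Put

$$S=\delta^{-\frac1{\alpha-1}},\qquad \lambda_0=S\max\{G\omega^{-\frac1{\alpha-1}},\,\omega^{-1}\},\qquad \lambda_j=2^j\lambda_0 .$$

Let $J$ be the least index with $\lambda_J\ge GS$. For $0\le j\le J$, with $\chi_{-1}=0$, define

$$\chi_j(y)=\min\{1,(2-|y|/\lambda_j)_+\},\qquad \psi_j(y)=\int_0^y(\chi_j-\chi_{j-1}),$$

$$\rho_j=\min\Big\{\Big(\frac{\lambda_j}{GS}\Big)^{\alpha-1},\ \frac{\sqrt{\lambda_0\lambda_j}}{S}\Big\}.$$

The smoothing radii are $\tau_0=0$ and $\tau_j=\rho_j/4$ for $j\ge1$. Finally,

$$F_j(x)=\mathbb E\,\psi_j(f(x+\tau_jU,\xi)),\qquad F=\sum_{j=0}^JF_j,\qquad \bar f(x)=\mathbb E\sum_{j=0}^J\psi_j(f(x,\xi)).$$

Note that $\lambda_j\le2GS$, $\tau_j\le1/2$ and $\rho_0=1/\omega$. The function $F$ need not be convex, but its gradient is an approximate subgradient of $f$.

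**Lemma 2.5 (Properties of layered smoothing).**

1. $F$ is $C$-Lipschitz on $\mathbb R^d$.
2. For almost every $x\in B_{7/2}(0)$ and every $z\in B_{7/2}(0)$,
$$\langle\nabla F(x),z-x\rangle\le f(z)-f(x)+C\delta .$$
3. Both $F-f$ and $\bar f-f$ have oscillation at most $C\delta$ on $\mathbb R^d$.

None of these errors depends on $d$. Each gradient approximation will use one layer, drawn with probabilities

$$p_j=\frac{\sigma_j}{\sigma},\qquad \sigma_j^2=\frac{G^\alpha(2\lambda_j)^{2-\alpha}}{\rho_j^2},\qquad \sigma=\sum_{j=0}^J\sigma_j .$$

We write $Y_j(x)=\psi_j(f(x,\xi))/(p_j\rho_j)$, with a fresh $\xi$ at each occurrence. The divergence theorem gives, as in [8],

$$\nabla F_j(x)=4d\,p_j\,\mathbb E[Y_j(x+\tau_je)\,e],\qquad j\ge1. \tag{3}$$

Define

$$\Lambda(\omega)=\begin{cases}\omega^{4-q},&\alpha>4/3,\\ \ln^2(2\omega),&\alpha=4/3,\\ 1,&\alpha<4/3.\end{cases}$$

**Lemma 2.6 (Moments of the layers).** For all $x$ and $j$,

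$$p_j\,\mathbb E Y_j(x)^2\le\sigma\sigma_j,\qquad |Y_j(x)|\le4\sigma^2/\delta .$$

Moreover, $1\le\sigma^2\le C\delta^{2-q}\,[G^2\Lambda(\omega)+(G\omega)^\alpha]$.

Algorithms 1 and 2 use $\omega=1/\delta$. Let $s=\delta/\sqrt d$, let $\gamma$ be the density of $N(0,s^2I)$, and let $\phi=F*\gamma$. As in [5], a query placed around an anchor $\tilde x$ can serve a nearby point $x$ chosen later.

**Definition 2.7 (Approximation scheme).** Draw $j\sim(p_j)$, $X\sim N(\tilde x,s^2I)$ and $e$. Set

$$\boldsymbol g(x;\tilde x)=d\,\frac{\gamma(X-x)}{\gamma(X-\tilde x)}\,Y_j(X+\tau_je)\cdot\begin{cases}(X-x)/\delta,&j=0,\\ 4e,&j\ge1.\end{cases} \tag{4}$$

**Lemma 2.8 (Properties of the approximation scheme).** If $\|x-\tilde x\|\le s$, then $\boldsymbol g=\boldsymbol g(x;\tilde x)$ satisfies

$$\mathbb E\boldsymbol g=\nabla\phi(x),\qquad \mathbb E\,\boldsymbol g\boldsymbol g^\top\preceq Cd\sigma^2I,\qquad \mathbb E\|\boldsymbol g\|^3\le Cd^3\sigma^4/\delta .$$

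Moreover, for $\|x\|\le3$,

$$\langle\nabla\phi(x),x^*-x\rangle\le f^*-f(x)+C\delta . \tag{5}$$

Finally, a constant probability of success is enough.

**Lemma 2.9 (Boosting).** Suppose a method returns a point of $Q$ whose error is at most $C\delta$ with probability at least $1/4$. Then error $\mathcal O(\delta)$ can be reached with probability at least $1-\beta$. This takes $\lceil4\ln(2/\beta)\rceil$ parallel runs and one more round of $\mathcal O(G^2\delta^{-q}\ln^2(2/\beta))$ calls.

## 3 MAIN RESULTS

All upper bounds are expressed through

$$\mathcal N(\omega)=d^2\kappa^q\big[\Gamma^2\Lambda(\omega)+(\Gamma\omega)^\alpha\big].$$

Since $q+\alpha\ge4$, for $\Gamma=1$ this is $\mathcal O(d^2\kappa^q\omega^\alpha)$. Each algorithm is followed by the boosting step of Lemma 2.9.

### 3.1 Parallel methods

`ZO-layered-SGD` (Algorithm 1) is projected gradient descent with batches of (4). `ZO-layered-Lazy` (Algorithm 2) takes many small steps

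$$\boxed{\begin{aligned}x^k&=(1-h)y^k+hz^k,\\ y^{k+1}&=y^k+t_k(z^k-y^k),\\ z^{k+1}&=z^k-c\eta\,\boldsymbol g(x^k;\tilde x^k).\end{aligned}} \tag{6}$$

It predicts the path of $x^k$ and sends the queries along that path in advance. A new round begins only when the prediction fails or the queries run out.

**Theorem 3.1 (Convergence of `ZO-layered-SGD` and `ZO-layered-Lazy`).** *Let Assumptions 2.1–2.3 hold and let $\beta\in(0,1)$. Each of the following methods returns $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $1-\beta$.*

1. *Algorithm 1 uses $\mathcal O(\kappa^2)$ rounds and $\mathcal O\big(\mathcal N(\kappa)\ln^2\frac2\beta\big)$ oracle calls.*
2. *Algorithm 2 uses $\mathcal O\big((d^{1/3}\kappa^{2/3}+d^{1/4}\kappa^{3/4})\ln2\kappa\big)$ rounds and $\mathcal O\big(\mathcal N(\kappa)\ln(2\kappa)\ln^2\frac2\beta\big)$ oracle calls.*

**Remark 3.2.** Since $\Gamma\kappa\ge1$, we have $\mathcal N(\kappa)\le Cd^2\kappa^q(\Gamma\kappa)^2$. Up to logarithms, the number of calls in (2) therefore falls by a factor of at least $(dG/\varepsilon)^{q-2}$. The number of rounds falls by Algorithm 1 when $d\gg\kappa^4$, and by Algorithm 2 when $d\ll\kappa^4$. Rounds count interactions with the oracle; the arithmetic within a round of Algorithm 2 is sequential.

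### 3.2 High-accuracy case

`ZO-layered-Newton` (Algorithm 3) learns an ellipsoid over which to smooth. This replaces $\omega\asymp\kappa$ by $\omega=\sqrt d$.

**Theorem 3.3 (Convergence of `ZO-layered-Newton`).** *Let Assumptions 2.1–2.3 hold, let $\Gamma\ge d^{-1/2}$ and let $\beta\in(0,1)$. With probability at least $1-\beta$, Algorithm 3 reaches accuracy $\varepsilon$ after*

$$\mathcal O\Big(\mathcal N(\sqrt d)\,\ln^4(2\kappa)\,\ln^2\frac2\beta\Big)\ \text{oracle calls}.$$

For $\Gamma=1$ the power of $d$ is $2+\alpha/2$. It is smaller than the power in the upper bound of [14] for every $\alpha\le1.86$. For $\alpha$ closer to $2$, that bound remains better at very high accuracy.

### 3.3 Lower bound

**Theorem 3.4.** *There is an absolute constant $\kappa_0$ such that the following holds for $d\ge2$, $\Gamma\ge1$ and $\kappa\ge\kappa_0$. Suppose an algorithm makes at most $N$ calls in $Q$ and reaches accuracy $\varepsilon$ with probability at least $1/2$ on every problem satisfying Assumptions 2.1–2.3. Then*

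$$N\ge C^{-1}d^2\,\Gamma^2\kappa^q\min\{\kappa,d^{1/4}\}^{(4-q)_+}.$$

For $\Gamma=1$ the exponents agree with those of [15] and [14]. We give a proof because we need convex Lipschitz samples and the exact dependence on $\Gamma$.

**Corollary 3.5 (Optimality).** *Under the conditions of Theorem 3.4, fix $\beta\le1/2$. The optimal oracle complexity is*

1. *$\tilde\Theta(d^2\Gamma^2\kappa^q)$, if $\alpha\le4/3$ and $\Gamma^{2-\alpha}\ge\min\{\kappa,\sqrt d\}^\alpha$;*
2. *$\Theta(d^2\Gamma^2\kappa^4)$, if $\alpha>4/3$, $d\ge\kappa^4$ and $\Gamma\ge\kappa^{q-2}$.*

Indeed, in both cases the first term of $\mathcal N(\min\{\kappa,\sqrt d\})$ dominates. In the second case this follows from $(q-2)(2-\alpha)=q+\alpha-4$. There the complexity is the same as under finite variance.

## 4 CONCLUSION

For convex Lipschitz samples, the one-point oracle complexity at a fixed small accuracy is quadratic in $d$ for every $\alpha\in(1,2]$. This dependence can be attained with fewer rounds than in (2). In the regimes of Corollary 3.5 the number of calls is optimal in all of $d,\varepsilon,G,M_2,R$. We have not determined the joint rate for $\Gamma\asymp1$ and $\alpha<2$, where the term $(\Gamma\omega)^\alpha$ has no matching lower bound.

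## A TECHNICAL LEMMAS

**Proof of Lemma 2.5.** Each $\psi_j'$ takes values in $[0,1]$, is $(2/\lambda_j)$-Lipschitz, and vanishes for $|y|\ge2\lambda_j$. For $j\ge1$ it also vanishes for $|y|\le\lambda_j/2$. Furthermore, $\sum_j\psi_j'=\chi_J\le1$.

Fix $x$ and write $m=M_2(\xi)$ and $Y=f(x,\xi)$. Hölder's inequality gives $\mathbb E[m|Y|^{\alpha-1}]\le G^{\alpha-1}$. Since $S^{1-\alpha}=\delta$,

$$\mathbb E[m(1-\chi_J(Y))]\le\mathbb E\Big[m\Big(\frac{|Y|}{GS}\Big)^{\alpha-1}\Big]\le\delta, \tag{7}$$

$$\mathbb E\Big[m\sum_j\psi_j'(Y)\tau_j\Big]\le\frac14\,\mathbb E\Big[m\Big(\frac{2|Y|}{GS}\Big)^{\alpha-1}\Big]\le\delta. \tag{8}$$

Put $\nu_j=\min\{1,2m\tau_j/\lambda_j\}$. Then $|\psi_j'(y)-\psi_j'(Y)|\le\nu_j$ whenever $|y-Y|\le m\tau_j$. We have $2\tau_j/\lambda_j\le2^{-j/2}/S$ and $\min\{1,t\}\le t^{\alpha-1}$. Hence

$$\mathbb E\Big[m\sum_j\nu_j\Big]\le\delta\,\mathbb E m^\alpha\sum_{j\ge0}2^{-j(\alpha-1)/2}\le C\delta. \tag{9}$$

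*Part 1.* Each $F_j$ is Lipschitz. Let $x_j=x+\tau_jU$. By Rademacher's theorem, Fubini's theorem and dominated convergence, for almost every $x$,

$$\nabla F(x)=\mathbb E\sum_j\psi_j'(f(x_j,\xi))\,\nabla f(x_j,\xi).$$

By (9), this vector is within $C\delta$ of $g^\circ=\mathbb E\sum_j\psi_j'(Y)\nabla f(x_j,\xi)$. Also $\|g^\circ\|\le\mathbb Em\le1$.

*Part 2.* Both $x_j$ and $z+\tau_jU$ lie in $Q$. Convexity of the sample gives

$$\langle\nabla f(x_j,\xi),z-x\rangle\le f(z+\tau_jU,\xi)-f(x_j,\xi)\le f(z,\xi)-Y+2m\tau_j .$$

Multiply by $\psi_j'(Y)$, sum over $j$ and take expectations. Using (7), (8) and $|f(z,\xi)-Y|\le7m$, we get $\langle g^\circ,z-x\rangle\le f(z)-f(x)+9\delta$. Replacing $g^\circ$ by $\nabla F(x)$ costs $C\delta$.

*Part 3.* The mean value theorem, (8) and (9) give

$$|F(x)-\bar f(x)|\le\mathbb E\sum_jm\tau_j(\psi_j'(Y)+\nu_j)\le C\delta .$$

By (7), $\|\nabla(f-\bar f)\|\le\delta$ almost everywhere. The function $f-\bar f$ depends only on $\Pi_Qx$, so its oscillation is at most $8\delta$. □

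**Proof of Lemma 2.6.** Since $|\psi_j(y)|\le\min\{|y|,2\lambda_j\}$, we have $\mathbb E\psi_j(f(x,\xi))^2\le G^\alpha(2\lambda_j)^{2-\alpha}$. This is the first bound.

The relations $\lambda_0\ge S/\omega$ and $G\omega\ge1$ give $\sigma\ge\sigma_0\ge S^{1-\alpha/2}\ge1$. Therefore

$$|Y_j|\le\frac{2\lambda_j}{p_j\rho_j}=\sigma\Big(\frac{2\lambda_j}{G}\Big)^{\alpha/2}\le4\sigma S^{\alpha/2}=\frac{4\sigma S^{1-\alpha/2}}{\delta}\le\frac{4\sigma^2}\delta .$$

Let $b_j=\lambda_j/(GS)$. The two expressions in $\rho_j$ give

$$\sigma_j^2\le2S^{2-\alpha}\max\big\{G^2b_j^{4-3\alpha},\ (G\omega)^\alpha2^{-j(\alpha-1)}\big\}.$$

The $b_j$ form a geometric sequence of ratio $2$ in $[\omega^{-1/(\alpha-1)},2]$. Since $(3\alpha-4)/(\alpha-1)=4-q$, we get $\big(\sum_jb_j^{(4-3\alpha)/2}\big)^2\le C\Lambda(\omega)$. Sum the $\sigma_j$ and use $S^{2-\alpha}=\delta^{2-q}$. □

**Proof of Lemma 2.8.** The density ratio in (4) changes the law of $X$ to $N(x,s^2I)$. By Gaussian integration by parts and $\rho_0=\delta$, the layer $j=0$ contributes $\nabla(F_0*\gamma)(x)$ to the mean. By (3), a layer $j\ge1$ contributes $\nabla(F_j*\gamma)(x)$.

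Let $v=x-\tilde x$ and $u\sim N(0,s^2I)$. Completing the square gives, for $r\in\{2,3\}$ and any $\Phi\ge0$,

$$\mathbb E\Big[\Big(\frac{\gamma(X-x)}{\gamma(X-\tilde x)}\Big)^r\Phi(X-x)\Big]=\exp\Big(\frac{r(r-1)\|v\|^2}{2s^2}\Big)\,\mathbb E\,\Phi(u+(r-1)v).$$

For a unit vector $a$ we have $\mathbb E\langle u+v,a\rangle^2\le2\delta^2/d$ and $\mathbb E\langle e,a\rangle^2=1/d$. Also $\mathbb E\|u+2v\|^3\le C\delta^3$. Both moment bounds now follow from Lemma 2.6, applied conditionally on $X$ and $e$.

For (5), write $\nabla\phi(x)=\mathbb E\nabla F(x+u)$. On the event $\|u\|\le1/2$, apply Lemma 2.5(2) to $x+u$ and $x^*+u$, and use that $f$ is $1$-Lipschitz. The complement has probability at most $4\delta^2$, and there Lemma 2.5(1) suffices. □

**Proof of Lemma 2.9.** Some run succeeds except with probability $\beta/2$. At any point, the observation $\sum_j\psi_j(f(x,\xi))$ has mean $\bar f(x)$. Its second moment is at most $G^\alpha(2\lambda_J)^{2-\alpha}\le4G^2\delta^{2-q}$.

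By Chebyshev's inequality, an average of $\lceil16G^2\delta^{-q}\rceil$ such observations is $\delta$-accurate with probability at least $3/4$. For each candidate, take the median of $\mathcal O(\ln(2/\beta))$ averages. By Hoeffding's inequality and a union bound, all medians are $\delta$-accurate except with probability $\beta/2$. Return the candidate with the smallest median and apply Lemma 2.5(3). □

## B CONVERGENCE ANALYSIS

For each method we prove error $C\delta$ with probability at least $1/4$. The theorems then follow from Lemma 2.9, the choice of $c_0$, and the bound $d^2\sigma^2/\delta^2\le C\mathcal N(\omega)$ from Lemma 2.6. Note that $\mathcal N(1/\delta)\le C\mathcal N(\kappa)$. We write $\mathbb E_k$ for expectation conditional on all steps before step $k$.

### B.1 Missing proofs for ZO-layered-SGD

> **Algorithm 1: `ZO-layered-SGD`**
>
> Set $\omega=1/\delta$, $K=\lceil\delta^{-2}\rceil$ and $B=\lceil d^2\sigma^2\rceil$. For $k=0,\dots,K-1$:
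> 1. Let $\boldsymbol g^k$ be the average of $B$ independent copies of $\boldsymbol g(x^k;x^k)$.
> 2. Set $x^{k+1}=\Pi_{B_1(0)}(x^k-\delta\boldsymbol g^k)$.
>
> **Output:** $\frac1K\sum_{k<K}x^k$.

**Proof of Theorem 3.1(1).** Lemmas 2.5 and 2.8 give $\mathbb E_k\|\boldsymbol g^k\|^2\le C$. By (5),

$$\mathbb E_k\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\delta(f(x^k)-f^*)+C\delta^2 .$$

Summation and convexity bound the expected error of the output by $C\delta$. Apply Markov's inequality. The method uses $K$ rounds and $KB=\mathcal O(d^2\sigma^2/\delta^2)$ calls. □

### B.2 Missing proofs for ZO-layered-Lazy

Set $\omega=1/\delta$, $\ell=\ln(30/\delta^2)$, and

$$\eta=\frac{\delta}{d^2\sigma^2\ell},\qquad T=\Big\lceil\frac1{\eta\delta}\Big\rceil,\qquad a_k=1+k\eta,\qquad t_k=\frac{\eta}{a_{k+1}},$$

$$w=\min\{s^{2/3},(\delta s^2)^{1/4}\},\qquad h=\min\{w,\delta\}.$$

These choices satisfy

$$\eta\ell\le s\le w,\qquad w^4\le hs^2,\qquad \frac1\delta\le a_T\le\frac2\delta,\qquad \sum_{k<T}t_k\le\ln a_T\le\ell. \tag{10}$$

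The constants $c\le1$ and $C_2$ are chosen in the proof.

> **Algorithm 2: `ZO-layered-Lazy`**
>
> Start from $y^0=z^0=0$. A round beginning at step $k_0$ proceeds as follows.
> 1. Put $n=\lceil wa_{k_0}/\eta\rceil$. Compute anchors $\tilde x^{k_0},\dots,\tilde x^{k_0+n-1}$ from the first two lines of (6), with $z$ frozen at $z^{k_0}$.
> 2. Send one query of the form (4) for each anchor, all in parallel.
> 3. Perform up to $n$ steps of (6). *Interrupt* the round as soon as $\|z^k-z^{k_0}\|>s/(3w)$, and discard the unused answers unread.
>
> Abort and return $0$ if some $\|z^k\|>3$, or if more than $C_2/w$ rounds are interrupted.
>
> **Output:** $x^T$, once $T$ steps have been made.

**Proof of Theorem 3.1(2).** At first, ignore the limit on interruptions. Let $T'$ be the first index with $\|z^k\|>3$, capped at $T$. For $k<T'$ we have $\|x^k\|\le3$, since $x^k$ is a convex combination of $z^0,\dots,z^k$.

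*Step 1: the anchors are valid.* Within a round, $\sum_it_i\le w+\eta\le2w$. Hence at every executed step

$$\|x^k-\tilde x^k\|\le(h+2w)\max_{k_0\le i\le k}\|z^i-z^{k_0}\|\le s .$$

The randomness of the query used at step $k$ is independent of the earlier steps. Thus Lemma 2.8 applies to $\boldsymbol g^k=\boldsymbol g(x^k;\tilde x^k)$ under $\mathbb E_k$.

*Step 2: one step of the method.* For $u\sim N(0,s^2I)$ we have $\nabla^2\phi(x)=s^{-2}\mathbb E[\nabla F(x+u)u^\top]$. By Lemma 2.5(1), this matrix has operator norm at most $C/s$ and nuclear norm at most $Cd/\delta$. Differentiating the Gaussian density once more bounds the third directional derivatives of $\phi$ by $C/s^2$.

Put $\Delta=\phi-\inf F\ge0$. By Lemma 2.5, $|\Delta-(f-f^*)|\le C\delta$ everywhere. From (6),

$$x^{k+1}-x^k=t_k(z^k-x^k)-ch\eta\,\boldsymbol g^k .$$

Write $\nabla_k=\nabla\phi(x^k)$. For $k<T'$, Taylor's formula gives

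$$\mathbb E_k\Delta(x^{k+1})\le\Delta(x^k)+t_k\langle\nabla_k,z^k-x^k\rangle-ch\eta\|\nabla_k\|^2+r_k,$$

$$r_k\le C\Big(\frac{t_k^2}{s}+\frac{t_k^3}{s^2}+h^2\eta^2\,\frac d\delta\,d\sigma^2+\frac{h^3\eta^3d^3\sigma^4}{\delta s^2}\Big)\le C\Big(\frac{t_k^2}s+\eta\delta^2\Big).$$

To separate the two parts of the increment, we first replaced the Hessian by its matrix absolute value. The third term pairs its nuclear norm with $\mathbb E_k\boldsymbol g^k\boldsymbol g^{k\top}\preceq Cd\sigma^2I$. The last inequality uses $t_k\le s$, $h\le\delta$ and $\eta d^2\sigma^2\le\delta$. Also,

$$\frac1{2c}\mathbb E_k\|z^{k+1}-x^*\|^2\le\frac1{2c}\|z^k-x^*\|^2-\eta\langle\nabla_k,z^k-x^*\rangle+C\eta\delta .$$

*Step 3: accuracy.* Multiply the Taylor bound by $a_{k+1}=a_k+\eta$ and add the last display. By (5),

$$\eta\big(\Delta(x^k)+\langle\nabla_k,x^*-x^k\rangle\big)\le C\eta\delta .$$

By (10), the remainders $a_{k+1}r_k$ sum to at most $C(\eta\ell/s+T\eta\delta)\le C$. Since $\Delta(x^0)\le C$, optional stopping yields

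$$\mathbb E\Big[a_{T'}\Delta(x^{T'})+\frac{\|z^{T'}-x^*\|^2}{2c}+ch\sum_{k<T'}\eta a_{k+1}\|\nabla_k\|^2\Big]\le\frac1{2c}+C_1 . \tag{11}$$

Here $C_1\ge1$ does not depend on $c$. Choose $c=1/(2C_1)$, so that the right side is $1/c$.

The event $\|z^{T'}\|>3$ implies $\|z^{T'}-x^*\|>2$, so it has probability at most $1/2$. The event $a_{T'}\Delta(x^{T'})>8/c$ has probability at most $1/8$. Outside these events, $T'=T$ and $f(x^T)-f^*\le C\delta$.

*Step 4: rounds and calls.* Consider a round that executes the steps $k_0\le k<k_1$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_{k=k_0}^{k_1-1}\eta\nabla_k\Big\|^2\le2w\sum_{k=k_0}^{k_1-1}\eta a_{k+1}\|\nabla_k\|^2 .$$

The endpoints of the rounds are stopping times, and the vectors $\boldsymbol g^k-\nabla_k$ are martingale differences. Together with (11), this gives

$$\mathbb E\sum_{\text{rounds}}\|z^{k_1}-z^{k_0}\|^2\le\frac{4w}h+CT\eta^2d^2\sigma^2\le\frac{Cw}h .$$

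Each interrupted round contributes at least $s^2/(9w^2)$ to this sum. The expected number of interruptions is therefore at most $Cw^3/(hs^2)\le C/w$. Choose $C_2$ so that the limit $C_2/w$ is exceeded with probability at most $1/8$. The method then succeeds with probability at least $1/4$.

Every completed round multiplies $a_k$ by at least $1+w$, so there are $\mathcal O(\ell/w)$ rounds in total. Here $1/w=\max\{d^{1/3}\delta^{-2/3},d^{1/4}\delta^{-3/4}\}$. A round sends at most $3wT$ queries, and answers are discarded only in interrupted rounds and in the last one. The number of calls is thus $\mathcal O(T)=\mathcal O(d^2\sigma^2\ell/\delta^2)$. □

### B.3 Missing proofs for ZO-layered-Newton

Set $\omega=\sqrt d$ and keep $\ell=\ln(30/\delta^2)$. For a constant $K\ge1$ chosen below, put

$$\theta=\frac1{1024K\ell^3},\qquad \eta=\frac{\delta}{d\sigma^2},\qquad T=\Big\lceil\frac{d\ell}{\theta\eta\delta}\Big\rceil .$$

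> **Algorithm 3: `ZO-layered-Newton`**
>
> Start from $x^0=0$ and $A_0=\sqrt{5\theta/d}\,I$. At step $k=0,\dots,T-1$, write $(x,A)=(x^k,A_k)$.
> 1. Draw $j\sim(p_j)$, $U$ and $e$.
> 2. If $j\ge1$, put $v=4d\,Y_j(x+AU+\tau_je)A^\top e$, and set $\hat H=vU^\top$ and $\hat b=(I-\theta UU^\top)v$.
> 3. If $j=0$, put $Y=Y_0(x+Ae)/\sqrt d$ and $Y'=Y_0(x+AU)/\sqrt d$, using independent samples. Set $\hat H=dYee^\top-Y'I$ and $\hat b=(1-\theta)dYe+\theta(d+1)Y'U$.
> 4. Set $A'=A(I+\eta\theta\hat H)^{-1}$ and $x'=x-\eta A'\hat b$.
> 5. Let $x^{k+1}$ minimise $\|A'^{-1}(y-x')\|$ over $\|y\|\le1$.
> 6. Set $A_{k+1}=((A'A'^\top)^{-1}+\mu I)^{-1/2}$, with the least $\mu\ge0$ for which $\|A_{k+1}\|_F^2\le5\theta$.
>
> **Output:** $\frac1T\sum_{k<T}x^k$.

**Proof of Theorem 3.3.** Throughout, $\|x\|\le1$ and $\|A\|_F\le1/2$.

*Step 1: the estimates.* Let $X=x+AU$ and $g=A^\top\nabla F(X)$. We claim that

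$$\mathbb E_k\hat H=\mathbb E_k[gU^\top],\qquad \mathbb E_k\hat b=\mathbb E_k[(I-\theta UU^\top)g]. \tag{12}$$

For the layers $j\ge1$ this is (3). For $j=0$, apply the divergence theorem to $\varphi(u)=F_0(x+Au)$:

$$\mathbb E\nabla\varphi(U)=d\,\mathbb E[\varphi(e)e],\qquad \mathbb E[\nabla\varphi(U)U^\top]=d\,\mathbb E[\varphi(e)ee^\top]-\mathbb E[\varphi(U)]\,I,$$

$$\mathbb E[UU^\top\nabla\varphi(U)]=d\,\mathbb E[\varphi(e)e]-(d+1)\,\mathbb E[\varphi(U)U].$$

Lemma 2.6, together with $\mathbb Eee^\top=I/d$ and $\mathbb EUU^\top=I/(d+2)$, gives for every fixed $z$

$$\mathbb E_k\|\hat b\|^2+\mathbb E_k\|\hat H\|_F^2\le Cd\sigma^2,\qquad \mathbb E_k\|\hat Hz\|^2\le C\sigma^2\|z\|^2,\qquad \|\hat H\|\le\frac{8d\sigma^2}\delta. \tag{13}$$

In particular $\|\eta\theta\hat H\|\le8\theta\le1/2$, so line 4 is well defined.

*Step 2: the potential.* Let $Z=x^*+\delta V$ and $\zeta=A^{-1}(Z-x)$. Define

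$$D=\mathbb E_V\|\zeta\|^2=\|A^{-1}(x^*-x)\|^2+\frac{\delta^2\|A^{-1}\|_F^2}{d+2},\qquad \Psi=\frac D2+\frac1\theta\ln\frac{|\det A|}{\det A_0}+\frac{d\ell}{2\theta}.$$

The inequality of arithmetic and geometric means gives

$$2\ln\frac{\det A_0}{|\det A|}\le d\ln\frac{5\theta\|A^{-1}\|_F^2}{d^2}\le d\ln\frac{15\theta D}{d\delta^2}\le d\ell+\frac{\theta D}2 .$$

Hence $\Psi\ge D/4\ge0$. Initially, $\Psi_0\le d\ell/\theta$.

Line 5 does not increase $\Psi$, because $\|x^*\|\le1$. Along the path in line 6, the derivative of $\Psi$ with respect to $\mu$ is

$$\frac12\mathbb E_V\|Z-x^{k+1}\|^2-\frac1{2\theta}\operatorname{tr}\big((A'A'^\top)^{-1}+\mu I\big)^{-1}\le\frac52-\frac52=0 .$$

So only line 4 can increase $\Psi$. It replaces $\zeta$ by $\zeta+\eta(\hat b+\theta\hat H\zeta)$.

*Step 3: the drift.* Suppose $\Psi_k\le Kd\ell/\theta$. Then $D\le4Kd\ell/\theta$, and so $\theta^2D\le d$. For any matrix $E$ with $\|E\|\le1/2$, the series of the logarithm gives $-\ln\det(I+E)\le-\operatorname{tr}E+\|E\|_F^2$. By (13), the second-order terms in the change of $\Psi$ have mean at most $C\eta^2\sigma^2(d+\theta^2D)\le C\eta\delta$.

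Put $t=\theta\langle U,\zeta\rangle$ and $\Xi=\langle g,\zeta-U\rangle=\langle\nabla F(X),Z-X\rangle$. By (12), with expectations also taken over $V$,

$$\mathbb E_k\big[\langle\hat b,\zeta\rangle+\theta\zeta^\top\hat H\zeta-\operatorname{tr}\hat H\big]=\mathbb E_k[(1+t)\Xi].$$

Therefore

$$\mathbb E_k\Psi_{k+1}\le\Psi_k+\eta\,\mathbb E_k[(1+t)\Xi]+C\eta\delta. \tag{14}$$

We next show that $1+t$ is rarely small. Choose an even integer $r\in[\ell,2\ell]$. A coordinate of $U$ satisfies

$$\mathbb EU_1^r=\frac{(r-1)!!}{(d+2)(d+4)\cdots(d+r)}\le\Big(\frac r{d+2}\Big)^{r/2}.$$

Apply this to the coordinates of $A^{-1}V$ and use Minkowski's inequality in $L^{r/2}$. This gives

$$(\mathbb E_V\|\zeta\|^r)^{1/r}\le\|A^{-1}(x^*-x)\|+\delta\sqrt{\frac r{d+2}}\,\|A^{-1}\|_F\le\sqrt{(r+1)D}.$$

Applying the same moment bound to $U$ yields

$$(\mathbb E_kt^r)^{1/r}\le2\theta r\sqrt{D/d}\le8\sqrt{K\theta\ell^3}=\tfrac14 .$$

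Thus $\mathbb E_k(2t)^r\le2^{-r}\le\delta$.

By Lemma 2.5, for a suitable constant $C_3$ the variable $\Xi'=\Xi-C_3\delta$ satisfies $-C\le\Xi'\le f^*-f(X)\le0$. Consequently,

$$(1+t)\Xi'\le\tfrac12\Xi'+C(-t-\tfrac12)_+\le\tfrac12\Xi'+C(2t)^r .$$

We also have $\mathbb E_kt=0$ and $\mathbb E_kf(X)\ge f(x^k)$. So (14) becomes

$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\frac\eta2(f(x^k)-f^*)+C_4\eta\delta,$$

where $C_4$ does not depend on $K$.

*Step 4: conclusion.* Take $K=4(1+2C_4)$. Let $T'$ be the first index with $\Psi_k>Kd\ell/\theta$, capped at $T$. Since $T\eta\delta\le2d\ell/\theta$, optional stopping gives

$$\mathbb E\Big[\Psi_{T'}+\frac\eta2\sum_{k<T'}(f(x^k)-f^*)\Big]\le\frac{Kd\ell}{4\theta}.$$

Apply Markov's inequality to each of the two non-negative terms. With probability at least $1/2$, we have $T'=T$ and $\frac1T\sum_{k<T}(f(x^k)-f^*)\le2K\delta$. By convexity the output has error at most $2K\delta$. The number of calls is at most $2T=\mathcal O(d^2\sigma^2\ell^4/\delta^2)$. □

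## C MISSING PROOFS FOR THE LOWER BOUND

We use two standard facts.

- *Gaussian logarithmic Sobolev inequality* [11]. If $\varrho$ is a positive locally Lipschitz probability density with respect to $\mu=N(0,I/n)$, then $\mathrm{KL}(\varrho\mu\,\|\,\mu)\le\frac1{2n}\int\|\nabla\ln\varrho\|^2\varrho\,d\mu$.
- *Donsker–Varadhan inequality.* For bounded $\Phi$, $\mathbb E_{\mathsf P}\Phi\le\mathrm{KL}(\mathsf P\|\mathsf P')+\ln\mathbb E_{\mathsf P'}\exp\Phi$.

**Proof of Theorem 3.4.**

*Step 1: the problems.* Let $n=\lfloor d/2\rfloor$. Let $u\in\mathbb R^n$ and $W\in\mathbb R^{n\times n}$ have independent $N(0,1/n)$ entries. Put $D=24$ and $L=2D^2$. Since $\mathbb E\|u\|\le1$ and $\mathbb E\|W\|\le2$, the event $\mathcal G=\{\|u\|\le D,\ \|W\|\le D\}$ has probability at least $7/8$.

For $x\in Q$, let $(a,b)\in\mathbb R^n\times\mathbb R^n$ be the first $2n$ coordinates of $Lx$. For $w\in[n^{-1/4},1]$ define

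$$h(x)=\max\Big\{\|Wa-b\|,\ w\min\{\|a\|^2-2\langle a,u\rangle+D^2,\ 25L^2\}\Big\}.$$

On $\mathcal G$ the truncation at $25L^2$ is inactive. Then $h$ is convex, and its values and Lipschitz constant are at most $C_0-1$ for an absolute constant $C_0$. Its minimum is attained in the unit ball, at $(a,b)=(u,Wu)$, and

$$h(x)-\min h\ge w\|a-u\|^2 .$$

Take $\kappa_0=300C_0$, require $w\ge\kappa_0\varepsilon$, and set $p=(\kappa_0\varepsilon/w)^q$. With independent $\iota\sim\mathrm{Bernoulli}(p)$ and $Z\sim N(0,1)$, let

$$f(x,\xi)=C_0^{-1}p^{-1/\alpha}\,\iota\,(h(x)+GZ).$$

On $\mathcal G$, Assumptions 2.1–2.3 hold, because $G\ge1$. The mean is $f=p^{1/q}h/C_0$. So the first block $\hat a$ of an $\varepsilon$-optimal output satisfies $\|\hat a-u\|<1/16$.

Run the algorithm for all $(u,W)$, with exactly $N$ calls. Suppose that, for a small absolute constant $c$,

$$Np/G^2\le c\,n^2w^{-4}. \tag{15}$$

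We show that $\mathbb P(\|\hat a-u\|<1/16)\le1/4$. This is a contradiction, since the assumed guarantee makes this probability at least $7/16$.

*Step 2: scores and subspaces.* Mark each time $t\le N$ independently with probability $\pi=\min\{1,n/(w^2N)\}$. The algorithm does not see the marks. Let $\mathcal H$ consist of its random seed, its observations and the marks.

The likelihood of $\mathcal H$ is locally Lipschitz in $(u,W)$. Its logarithmic gradients are, almost surely,

$$\mathsf S_u=\frac1G\sum_t\iota_tZ_t\nabla_uh(x_t),\qquad \mathsf S_W=\frac1G\sum_t\iota_tZ_t\nabla_Wh(x_t).$$

Given $(u,W)$, the seed and the marks, these are sums of martingale differences.

Say that query $t$ is *in the tube* if $\|Wa_t-b_t\|\le25L^2w$. We have $\|\nabla_Wh\|_F\le4L$. Also $\nabla_uh(x_t)\in\{0,-2wa_t\}$, and this gradient vanishes outside the tube.

Let $\rho=C_5w$ for a large absolute constant $C_5$, and let $E_0=\{0\}$. Call query $t$ *new* if it is in the tube and $\operatorname{dist}(a_t,E_{t-1})>\rho$. If it is new and marked, set $E_t=E_{t-1}+\mathbb Ra_t$. Otherwise set $E_t=E_{t-1}$. The space $E_N$ and its dimension $k$ are functions of $(W,\mathcal H)$.

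*Step 3: few directions of the tube are found.* Apply the logarithmic Sobolev inequality to the law of $W$ given $(\mathcal H,u)$. By (15) and $w^{-4}\le n$, the mutual information satisfies

$$I(W;\mathcal H)\le I(W;\mathcal H,u)\le\frac{\mathbb E\|\mathsf S_W\|_F^2}{2n}\le\frac{8L^2Np}{nG^2}\le8L^2c\,n^2 .$$

Now let $\mathbb E'$ refer to the law under which $W$ is independent of $\mathcal H$. Fix the queries. Consider a set $\mathcal T$ of times in which each $a_t$ is at distance more than $\rho$ from the span of its predecessors in $\mathcal T$. Given the action of $W$ on that span, $Wa_t$ is an isotropic Gaussian vector with coordinate variance at least $\rho^2/n$.

The unit ball of $\mathbb R^n$ has volume at most $(C/n)^{n/2}$. So the conditional probability that query $t$ is in the tube is at most $\vartheta=(C_6/C_5)^n$, with $C_6$ absolute. All times in $\mathcal T$ are therefore marked and in the tube with probability at most $(\pi\vartheta)^{|\mathcal T|}$. Summing over $\mathcal T$ gives

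$$\ln\mathbb E'\exp(nk)\le N\ln\big(1+\pi\vartheta\exp(n)\big)\le n^{3/2}\vartheta\exp(n)\le\frac1{16}$$

for $C_5$ large enough. The Donsker–Varadhan inequality yields $n\,\mathbb Ek\le8L^2cn^2+1/16$. Hence $\mathbb Ek\le n/8$ for small $c$.

*Step 4: the other directions carry little information.* Let $P_t$ be the projector onto $E_t^\perp$, and let $P=P_N$. Since $PP_t=P$,

$$P\mathsf S_u=\frac1G\,P\sum_t\iota_tZ_tP_t\nabla_uh(x_t).$$

The last sum again consists of martingale differences, because $P_t$ does not depend on $(\iota_t,Z_t)$.

A query in the tube has $\|P_ta_t\|\le\rho$ unless it is new and unmarked. The expected number of new unmarked queries is $(1-\pi)\mathbb Ek/\pi\le w^2N$. By (15), for small $c$,

$$\mathbb E\|P\mathsf S_u\|^2\le\frac{4w^2p}{G^2}\big(N\rho^2+16L^2w^2N\big)\le n^2 .$$

*Step 5: the output is far from $u$.* Given $(W,\mathcal H)$, both $P$ and $\hat a$ are fixed. The conditional density of $u$ has logarithmic gradient $\mathsf S_u-nu$.

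Let $\varphi(u)$ be the projection of $u-\hat a$ onto $B_{1/16}(0)$. Its Jacobian is positive semidefinite, and equals $I$ when $\|u-\hat a\|<1/16$. Integration by parts gives

$$\mathbb E\big[(n-k)\mathbf 1\{\|u-\hat a\|<\tfrac1{16}\}\big]\le\mathbb E\operatorname{div}(P\varphi)=\mathbb E\langle\varphi,P(nu-\mathsf S_u)\rangle\le\frac{n+n}{16}.$$

Thus $\mathbb P(\|u-\hat a\|<1/16)\le1/8+\mathbb Ek/n\le1/4$, as required.

So (15) fails, which means $N\ge C^{-1}d^2G^2\varepsilon^{-q}w^{q-4}$. Take $w=1$ if $q\ge4$, and $w=\max\{n^{-1/4},\kappa_0\varepsilon\}$ otherwise. □
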